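# HOW MANY REPLICATES MAKE A NOISE SAMPLE? MINIMAX DECONVOLUTION FROM SINGLETONS AND GROUPS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density of Sobolev regularity $a>1/2$ is observed through $n$ single noisy measurements. The noise is unknown, symmetric and ordinary smooth of order $\alpha>1$, and it has to be learned from $M$ groups of replicates. For pairs, the risk bound of Comte, Samson and Stirnemann is weaker than the one available with a sample of pure noise. We determine how much of this loss larger groups can remove. We find the minimax $\mathbb L^2$ risk, up to constants independent of the design, in two models. In the first, the groups have arbitrary sizes and an arbitrary latent distribution. In the second, they have a common size $k$ and share the target density, and $a\ge\alpha-1/2$. For groups of size $k$ and $\alpha>3/2$, three regimes appear. Up to $M=k^{\alpha-1}$, the groups give the same noise term as $Mk$ direct observations of the noise. A plateau follows, on which more groups improve the resolution only logarithmically. Finally the resolution is that of $Mk^{5/2}$ pairs, although the data contain only about $Mk^2$ pairs.

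**Keywords.** Deconvolution; Minimax lower bound; Replicate observations; Unknown noise; Phase transition

## 1. Introduction

Ultrasound dating measures the onset of a pregnancy with an error that cannot be observed on its own. Comte, Samson and Stirnemann [2014], hereafter CSS, used twins to learn about this error, since two twins give two measurements of the same date. Their aim was to estimate the density $f$ of $X$ from a large sample of singletons

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

and a small sample of $M$ pairs. We allow the second sample to consist of groups of any sizes $k_j\ge2$:

$$Y_{n+j,i}=X_{n+j}+\varepsilon_{n+j,i},\qquad i=1,\dots,k_j,\quad j=1,\dots,M. \tag{2}$$

Suppose that $f$ has Sobolev regularity $a$ and that the characteristic function of the noise decays like $|u|^{-\alpha}$. With known noise, the optimal rate is $n^{-2a/(2a+2\alpha+1)}$ (Fan [1991]). If the noise is learned from $N$ direct observations, the term $N^{-(a/\alpha)\wedge1}$ must be added (Neumann [1997], Johannes [2009]). For pairs, the bound of CSS adds $M^{-(a/(2\alpha))\wedge1}$ instead, and they attribute this loss to the use of replicates. Yet one very large group is almost a sample of pure noise. We ask whether the loss is unavoidable, and how it disappears as the groups grow.

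The closest earlier results concern groups of bounded size. Delaigle et al. [2008] recover the known-noise rate when $f$ is smooth enough, and mention a slower pointwise lower bound for rough $f$. Kappus and Mabon [2014] construct adaptive estimators for a noise sample and for repeated measurements, treated as two separate models. Li and Vuong [1998] and Comte and Kappus [2015] dispense with symmetry. Capitao-Miniconi et al. [2024] obtain logarithmic minimax rates for compactly supported $f$ and nearly unrestricted noise. For large groups, Jochmans and Weidner [2019] correct the leading bias in the empirical distribution of estimated group effects. We know of no lower bound in this literature that describes the cost of an unknown noise as a function of the group size.

We compute this cost. For $M$ groups of size $k$ it is of order $T^{-2a}+(Mk)^{-1}$, where, if $\alpha>3/2$,

$$T\asymp\begin{cases}(Mk)^{1/(2\alpha)}, & M\le k^{\alpha-1},\\[2pt] \sqrt{k\log(eM/k^{\alpha-1})}, & k^{\alpha-1}\le M\le k^{2\alpha-5/2}\log^{2\alpha}(ek),\\[2pt] (Mk^{5/2})^{1/(4\alpha)}, & M\ge k^{2\alpha-5/2}\log^{2\alpha}(ek).\end{cases} \tag{3}$$

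No number of singletons removes it. The result holds for every $a>1/2$ if the latent variables in (2) have an arbitrary distribution. If they have density $f$, it holds for $a\ge\alpha-1/2$, a condition that also appears in Proposition 2 of CSS. We also treat $1<\alpha\le3/2$ and unequal sizes.

Section 2 defines the models and the estimator, and Section 3 bounds its risk. Section 4 contains the matching lower bound, which is the main result. Section 5 makes the rates explicit. Proofs are gathered in the appendix.

## 2. Model and estimator

We write $h^*(u)=\int e^{iux}h(x)\,dx$, $\langle u\rangle=(1+u^2)^{1/2}$ and $g=f_\varepsilon^*$. Convolution is denoted by $\star$ and the $\mathbb L^2$ norm by $\|\cdot\|$. All latent variables and errors in (1) and (2) are independent, and the errors have density $f_\varepsilon$. Throughout, we fix $\alpha>1$, $a>1/2$, $l>0$ and $0<\kappa_0<1<\kappa_1$.

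**Assumption (A1).** The density $f_\varepsilon$ is symmetric, and $\kappa_0\langle u\rangle^{-\alpha}\le g(u)\le\kappa_1\langle u\rangle^{-\alpha}$ for all $u$.

**Assumption (A2).** The density $f$ of $X_1,\dots,X_n$ satisfies $\int|f^*(u)|^2\langle u\rangle^{2a}du\le l$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on these five parameters. In particular they do not depend on $n$, $M$ or the $k_j$. Since $\alpha>1$, (A1) gives $\|f_\varepsilon\|_\infty\le C$.

We distinguish two models for the second sample.

- **Model S** (same population): the $X_{n+j}$ have density $f$. With $k_j=2$, this is the model of CSS.
- **Model U** (unrestricted population): the $X_{n+j}$ have a common law which is unknown and arbitrary. This allows twin and singleton pregnancies to have different onset distributions.

In each model the minimax risk is $\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2$, the supremum being over all unknown distributions subject to (A1) and (A2). We denote the two risks by $R^S$ and $R^U$. Clearly $R^S\le R^U$.

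A group of size $k$ locates its latent variable to within about $1/B_k$, where

$$B_k=\begin{cases}k^{1/2},&\alpha>3/2,\\ (k\log(ek))^{1/2},&\alpha=3/2,\\ k^{1/(2\alpha-1)},&1<\alpha<3/2.\end{cases}$$

The rates are expressed through

$$\rho_k(u)=e^{-u^2/B_k^2}+\frac{kB_k}{(B_k+|u|)^{2\alpha}},\qquad J(u)=\sum_{j=1}^M k_j\,\rho_{k_j}(u), \tag{4}$$

$$\Gamma=\sup_{u\ge1}\;u^{-2a}\Big(1\wedge\frac{u^{2\alpha}}{J(u)}\Big). \tag{5}$$

One may read $J(u)$ as the number of direct noise observations that the sample (2) is worth at frequency $u$. The function $\rho_k$ decreases in $|u|$. Since $k\le B_k^{2\alpha-1}$, it satisfies

$$1\wedge\big(kB_k\langle u\rangle^{-2\alpha}\big)\lesssim\rho_k(u)\le2. \tag{6}$$

CSS cancel the latent variable by multiplying $e^{iuY_{n+j,1}}$ by $e^{-iuY_{n+j,2}}$, which costs a second factor $g(u)$. The next lemma provides a better multiplier.

**Lemma 1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. For every integer $d\ge1$ and every $u\in\mathbb R$, there is a function $S_{d,u}:\mathbb R^d\to\mathbb C$ such that*

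$$S_{d,u}(y_1+x,\dots,y_d+x)=e^{iux}S_{d,u}(y_1,\dots,y_d).$$

*For every noise satisfying (A1), $\mathbb E|S_{d,u}(\varepsilon_1,\dots,\varepsilon_d)|^2\le C$. Moreover $\mu_d=\mathbb ES_{d,u}(\varepsilon_1,\dots,\varepsilon_d)$ is real, and*

$$\mu_d\ge\underline\mu_d:=c_0\,\rho_d(C_0u)^{1/2}.$$

The functions are constructed in Section 7.2.

Fix $u$. For group $j$, let $d\in\{1,2,4,\dots\}$ be such that $2d\le k_j<4d$, and take two disjoint blocks of $d$ replicates. Let $S^{(1)},S^{(2)}$ be the values of $S_{d,u}$ on the two blocks. Let $\Phi^{(1)},\Phi^{(2)}$ be their empirical characteristic functions at $u$. We define $A_d$, $D_d$ and $G_d$ as the averages of

$$\mathrm{Re}\big(\Phi^{(2)}\overline{S^{(1)}}\big),\qquad \mathrm{Re}\big(S^{(2)}\overline{S^{(1)}}\big),\qquad \mathrm{Re}\big(\Phi^{(2)}\overline{\Phi^{(1)}}\big)$$

over the $M_d$ groups having this value of $d$. The latent variables cancel, and the three means are $g(u)\mu_d$, $\mu_d^2$ and $g(u)^2$. Put $\hat\mu_d=(D_d\vee\underline\mu_d^2)^{1/2}$.

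Among the values of $d$ with $M_d>0$, let $\sum'$ run over $d\le\langle u\rangle^{2\alpha}$ and $\sum''$ over the others. Set $J'=\sum' dM_d\underline\mu_d^2$ and $J''=\sum'' dM_d$, and

$$\hat g_1=\frac{\sum' dM_d\underline\mu_d A_d}{\sum' dM_d\underline\mu_d\hat\mu_d},\qquad \hat g_2=\Big(\frac1{J''}\sum{}''\,dM_dG_d\Big)_+^{1/2}. \tag{7}$$

We keep $\hat g_1$ if $J'\ge J''$ and $\hat g_2$ otherwise. Its projection on $[\kappa_0\langle u\rangle^{-\alpha},\kappa_1\langle u\rangle^{-\alpha}]$ is denoted by $\hat g(u)$. For $n\ge1$, our estimator is

$$\hat f_m(x)=\frac1{2\pi}\,\mathrm{Re}\int_{-\pi m}^{\pi m}e^{-iux}\frac{\hat f_Y^*(u)}{\hat g(u)}\,du,\qquad \hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{iuY_j}. \tag{8}$$

## 3. Upper bound of the $\mathbb L^2$ risk

We first bound the error made on the noise.

**Proposition 1.** *Under (A1), in either model, there is a constant $C_1\ge1$ such that for all $u$,*

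$$\mathbb E|\hat g(u)-g(u)|^2\lesssim\langle u\rangle^{-2\alpha}\wedge\frac1{J(C_1u)}.$$

When all groups have size $k$, let $\tau_s(x)$ denote the unique positive solution of $\tau^s=x\rho_k(\tau)$, and put

$$T=\tau_{2\alpha}(Mk),\qquad T_0=n^{1/(2a+2\alpha+1)}\vee\tau_{2a+1}(M). \tag{9}$$

Both exceed $1/2$, because $\rho_k(1/2)\ge e^{-1/4}$.

**Theorem 1.** *Let $\alpha>1$ and $a>1/2$.*

*(i) For $n\ge1$ and any group sizes, $R^U\lesssim n^{-2a/(2a+2\alpha+1)}+\Gamma$. The bound is attained by (8) with $m=n^{1/(2a+2\alpha+1)}$.*

*(ii) For $n\ge0$ and groups of a common size $k$, $R^S\lesssim T_0^{-2a}+\Gamma$.*

In part (ii) the groups also carry information on $f$. The estimator uses them in place of the singletons at the frequencies where they are more informative.

## 4. Lower bound of the $\mathbb L^2$ risk

### 4.1. The information in one group

For $K\ge1$, let $\mathcal D_K$ be the convex set of densities $h$ such that $h^*$ is Lipschitz and, almost everywhere,

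$$K^{-1}\le(1+x^2)h(x)\le K,\qquad |h^*(u)|+|(h^*)'(u)|\le K\langle u\rangle^{-\alpha}.$$

Let $P^k_{h,r}$ be the law of $(X+\varepsilon_1,\dots,X+\varepsilon_k)$ when $X$ has density $h$ and the errors have density $r$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 2.** *Let $h_0,h_1,r_0,r_1\in\mathcal D_K$ and $t\ge1$. Suppose that $h_1^*-h_0^*$ and $r_1^*-r_0^*$ vanish outside $\{u:||u|-t|\le1\}$. Suppose that they are bounded, together with their first derivatives, by $b_1$ and $b_2$ respectively. Then for all $k\ge1$,*

$$H^2\big(P^k_{h_0,r_0},P^k_{h_1,r_1}\big)\le C\,(b_1^2+kb_2^2)\,\rho_k(ct),$$

*where $C$ and $c\in(0,1]$ depend only on $K$ and $\alpha$.*

If $X$ were observed, the natural bound would be $C(b_1^2+kb_2^2)$. The factor $\rho_k(ct)$ thus measures what is lost by not observing $X$.

The proof reveals $X$ up to an artificial error of size $1/B_k$. The law of this error is chosen so that the Fisher information is bounded by a local probability for a random walk with about $k$ steps of density proportional to $\langle u\rangle^{-2\alpha}$. Such a walk comes within $B_k$ of $t$ either by many small steps or by one large jump. These two possibilities give the two terms of $\rho_k$.

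### 4.2. Main result

**Theorem 2.** *Let $\alpha>1$ and $a>1/2$.*

*(i) For $n\ge1$ and any group sizes, $R^U\gtrsim n^{-2a/(2a+2\alpha+1)}+\Gamma$.*

*(ii) Assume also that $a\ge\alpha-1/2$. Then $R^S\gtrsim\Gamma$ for all $n\ge0$ and any group sizes. For groups of a common size $k$, $R^S\gtrsim T_0^{-2a}+\Gamma$.*

*In both parts, the lower bound of order $\Gamma$ persists if the density $f\star f_\varepsilon$ of the singletons is known exactly.*

## 5. Resulting rates

In this section all groups have size $k$, and $B=B_k$.

**Proposition 3.** *We have $\Gamma\asymp T^{-2a}+(Mk)^{-1}$. Moreover, for $s\in\{2\alpha,2a+1\}$ and $x\ge1$,*

$$\tau_s(x)\asymp\begin{cases}x^{1/s},&x\le B^s,\\ B\sqrt{\log(ex/B^s)}\;\vee\;(xkB)^{1/(s+2\alpha)},&x\ge B^s.\end{cases} \tag{10}$$

*In particular, (3) holds when $\alpha>3/2$.*

Theorems 1 and 2 therefore give, uniformly in $n\ge1$, $M\ge1$ and $k\ge2$,

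$$R^U\asymp n^{-\frac{2a}{2a+2\alpha+1}}+T^{-2a}+\frac1{Mk},$$

and, if $a\ge\alpha-1/2$,

$$R^S\asymp T_0^{-2a}+T^{-2a}+\frac1{Mk}.$$

We can now answer the question in the title.

**Corollary 1.** *Let $a\le\alpha$ and $N=Mk$. Along any sequence of designs, $\Gamma$ has the order $N^{-a/\alpha}$ of a pure noise sample of size $N$ if and only if $N=O(B_k^{2\alpha})$. For $\alpha>3/2$, this means that $k$ is at least of order $N^{1/\alpha}$.*

Indeed, Proposition 3 gives $\Gamma\asymp T^{-2a}=(N\rho_k(T))^{-a/\alpha}$. The factor $\rho_k(T)$ stays away from zero exactly when $T=O(B)$. By (10), this is equivalent to $N=O(B^{2\alpha})$.

**Example 1: twins.** Let $k=2$ and $a\ge\alpha-1/2$. Then

$$R^S\asymp(n+M)^{-2a/(2a+2\alpha+1)}+M^{-(a/(2\alpha))\wedge1}.$$

Proposition 2 of CSS bounds the risk of their estimator by a multiple of $m^{-2a}+m^{2\alpha+1}/(n+M)+m^{2(2\alpha-a)_+}/M$. This attains the rate above at $m=(n+M)^{1/(2a+2\alpha+1)}\wedge M^{1/(4\alpha)}$, so their bound cannot be improved in this range. For $M=n^\omega$ with $0<\omega\le1$, the known-noise rate is attainable if and only if

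$$\omega\ge\frac{\max(2a,4\alpha)}{2a+2\alpha+1}.$$

Their sufficient condition is $2\alpha\le a\le\frac{\omega}{1-\omega}(\alpha+\frac12)$. Its right-hand inequality is thus necessary, while its left-hand inequality can be relaxed.

**Example 2: Laplace-type noise.** For $\alpha=a=2$, in either model, the cost of the unknown noise is

$$\Gamma\asymp\begin{cases}(Mk)^{-1},&M\le k,\\ \big(k\log(eM/k)\big)^{-2},&k\le M\le k^{3/2}\log^4(ek),\\ M^{-1/2}k^{-5/4},&M\ge k^{3/2}\log^4(ek).\end{cases}$$

Raising the number of groups from $k$ to $k^{3/2}$ gains only a factor of order $\log^2k$. For a fixed total $N=Mk$, pairs give $N^{-1/2}$, whereas groups of size $\sqrt N$ give $N^{-1}$.

**Remark 1.** The direct extension of the CSS estimator of $g^2$ averages $\cos u(Y_{n+j,i}-Y_{n+j,i'})$ over all pairs within groups, as in Delaigle et al. [2008]. The summands have nonnegative covariances, so its variance is at least $c/(Mk^2)$ for large $u$. Its standard deviation therefore exceeds $g(u)^2$ beyond a frequency of order $(Mk^2)^{1/(4\alpha)}$. The estimator (7) replaces $Mk^2$ by $Mk^2B_k$ in the last regime.

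**Remark 2.** For $\alpha<3/2$ we have $kB=B^{2\alpha}$. The logarithmic term in (10) is then dominated by the other one, and there is no plateau. A resolution of order $\sqrt{k\log M}$, comparable to our plateau, occurs for mixtures of binomial laws in Vinayak et al. [2019], where the mixing kernel is known.

## 6. Concluding remarks

The loss that CSS observed for twins belongs to the design, at least when $a\ge\alpha-1/2$. Larger groups remove it at the pace given by $\rho_k$, and a validation study with many small groups can be much less informative than one with a few large groups.

Some questions are not settled here. Our estimators use the values of $a$, $\alpha$, $\kappa_0$ and $\kappa_1$, so they are not adaptive. We do not treat $\alpha\le1$ or super smooth noise. In Model S, our lower bound requires $a\ge\alpha-1/2$, and the complete rate is obtained only for equal group sizes.

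## 7. Appendix: Proofs

Let

$$\Psi(h)=\int(1-\cos uh)\langle u\rangle^{-2\alpha}du.$$

For $0<h\le1$, put $\psi(h)=h^2$, $h^2\log(e/h)$ or $h^{2\alpha-1}$ according as $\alpha>3/2$, $\alpha=3/2$ or $\alpha<3/2$. Put $\psi(h)=1$ for $h>1$. Then $\Psi(h)\asymp\psi(|h|)$. For $|h|\le1$ this follows by splitting the integral at $|u|=1/|h|$. For $|h|\ge1$, $\Psi$ is continuous, positive and has a positive limit.

The function $\psi$ is nondecreasing, $\psi(h)/h^2$ is nonincreasing, and $k\psi(1/B_k)\asymp1$. Fix $\gamma$ with $1<\gamma<2\wedge(2\alpha-1)$. We have

$$k\Psi(h)\lesssim1+B_k^2h^2\quad(h\in\mathbb R),\qquad \psi(sh)\gtrsim s^\gamma\psi(h)\quad(0<h\le sh\le1). \tag{11}$$

### 7.1. Locating a group

The rates $1/B_k$ are classical for location models with a known, possibly cusped, density (Ibragimov and Has'minskii [1981]). We need them uniformly over (A1).

**Lemma 2.** *There are constants $k_*\ge2$ and $c_*>0$ with the following property. For $k\ge k_*$ there are functions $e_v:\mathbb R^k\to\mathbb C$, $v\in\mathbb R$, with $|e_v|\le1$ and $e_v(y_1+x,\dots,y_k+x)=e^{ivx}e_v(y)$. Under (A1), $\mathbb Ee_v(\varepsilon)$ is real, and it is at least $1/2$ for $|v|\le c_*B_k$.*

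*Proof.* The function $\langle u\rangle^{-\alpha}$ is the characteristic function of the difference of two independent Gamma$(\alpha/2)$ variables. Hence $G(x)=\int\cos(ux)\langle u\rangle^{-\alpha}du$ is nonnegative. It is also continuous, positive at zero, and tends to zero at infinity.

Let $\hat\theta(y)$ be the smallest maximizer of $Q_k(\theta)=k^{-1}\sum_iG(y_i-\theta)$. It is translation equivariant. Take $y=\varepsilon$, and set $Q=\mathbb EQ_k$ and $Z=Q_k-Q$. By (A1), the bound on $\|f_\varepsilon\|_\infty$ and Plancherel's formula,

$$Q(0)-Q(\theta)\ge\kappa_0\Psi(\theta),\qquad \mathbb E|Z(\theta)-Z(\theta')|^2\lesssim\Psi(\theta-\theta')/k.$$

Let $s\le1$. The interval $[-s,s]$ has $2^{j+1}$ dyadic increments of length $2^{-j}s$. Chaining and (11) give

$$\mathbb E\sup_{|\theta|\le s}|Z(\theta)-Z(0)|\lesssim\sum_{j\ge0}\big(2^j\psi(2^{-j}s)/k\big)^{1/2}\lesssim(\psi(s)/k)^{1/2}.$$

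Also $\mathbb E\sup_{\mathbb R}|Z|\le k^{-1/2}\int\langle u\rangle^{-\alpha}du$, by the Fourier representation of $G$.

Since $Z(\hat\theta)-Z(0)\ge\kappa_0\Psi(\hat\theta)$, Markov's inequality yields

$$\mathbb P(s/2<|\hat\theta|\le s)\lesssim(k\psi(s))^{-1/2},\qquad \mathbb P(|\hat\theta|>1)\lesssim k^{-1/2}.$$

For $x\ge1$, sum over $s=2^{-j}>x/B_k$ and use $k\psi(s)\gtrsim(sB_k)^\gamma$. This gives $\mathbb P(|\hat\theta|>x/B_k)\lesssim x^{-\gamma/2}+k^{-1/2}$. Choosing $x$ and the integer $k_*$ large, and then $c_*$ small, we obtain $\mathbb E\cos(v\hat\theta)\ge1/2$ for $|v|\le c_*B_k$.

Finally set $e_v(y)=\frac12\big(e^{iv\hat\theta(y)}+e^{-iv\hat\theta(-y)}\big)$. By symmetry of the noise, its mean is $\mathbb E\cos(v\hat\theta)$. □

### 7.2. Proof of Lemma 1

If $d<k_*^2$, take $S_{d,u}=e^{iuy_1}$. This suffices because $\rho_d(u)\lesssim\langle u\rangle^{-2\alpha}$ for bounded $d$.

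Now let $d\ge k_*^2$ and $B=B_d$. Form two blocks $y',y''$ of size $d'=\lfloor d/2\rfloor$, and set $b=c_*B_{d'}\asymp B$. If $|u|\le b$, take $S_{d,u}=e_u(y')$. For $|u|>b$ we build one statistic for each term of $\rho_d$.

*The polynomial term.* Let

$$\tilde S=\frac1{d'}\sum_{j=1}^{d'}\frac1b\int_{-b/2}^{b/2}e_v(y')\,e^{i(u-v)y''_j}\,dv.$$

It has the required behavior under translation. Since $|u-v|\asymp|u|$ in the integral, its mean is real and at least $c\langle u\rangle^{-\alpha}$. Given $y'$, its mean has modulus at most $C\langle u\rangle^{-\alpha}$. By Plancherel's formula, its conditional variance is at most $2\pi\|f_\varepsilon\|_\infty/(d'b)$.

Divide $\tilde S$ by $(\langle u\rangle^{-2\alpha}+(dB)^{-1})^{1/2}$. The result has bounded second moment, and its squared mean is at least a constant times

$$1\wedge\big(dB\langle u\rangle^{-2\alpha}\big)\ge dB(B+|u|)^{-2\alpha}.$$

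*The Gaussian term.* Put $x=|u|/B$, so that $x\gtrsim1$. If $\alpha<3/2$, the last bound equals $(1+x)^{-2\alpha}\gtrsim e^{-x^2}$, and we are done.

Let $\alpha\ge3/2$. For integers $1\le\ell\le\sqrt d$, we have $\lfloor d/\ell\rfloor\ge k_*$ and $B_{\lfloor d/\ell\rfloor}\ge c'B/\sqrt\ell$. Take $\ell=\lceil x^2/(c_*c')^2\rceil\lesssim x^2$.

If $\ell>\sqrt d$, then $B\le d\lesssim x^4$. Hence $dB(B+|u|)^{-2\alpha}\gtrsim(1+x)^{-10\alpha}\gtrsim e^{-x^2}$, and again we are done.

Otherwise, form $\ell$ disjoint blocks of size $\lfloor d/\ell\rfloor$ and multiply their statistics $e_{u/\ell}$. The product has the required behavior under translation and has modulus at most one. Since $|u|/\ell\le c_*B_{\lfloor d/\ell\rfloor}$, its mean is real and at least $2^{-\ell}\ge e^{-Cx^2}$.

Of the two statistics, we keep the one with the larger guaranteed mean. This choice does not depend on $f_\varepsilon$. □

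### 7.3. Proof of Proposition 1

If $2d\le k<4d$, then $B_d\le B_k\lesssim B_d$. Together with (6), this shows that for a large enough $C_1$,

$$\rho_k(C_1u)\lesssim\underline\mu_d^2,\qquad \underline\mu_d^{-2}\lesssim1+\frac{\langle u\rangle^{2\alpha}}{dB_d}. \tag{12}$$

In particular $J'\vee J''\gtrsim J(C_1u)$.

Write $g=g(u)$. The errors in the two blocks are independent, so

$$\mathrm{Var}\,A_d\lesssim\frac{g^2+d^{-1}}{M_d},\qquad \mathrm{Var}\,D_d\lesssim\frac1{M_d},\qquad \mathrm{Var}\,G_d\le\frac{2g^2d^{-1}+d^{-2}}{M_d}.$$

As $|\hat\mu_d-\mu_d|\le|D_d-\mu_d^2|/\underline\mu_d$, we also have

$$\mathbb E(\hat\mu_d-\mu_d)^2\lesssim1/(M_d\underline\mu_d^2). \tag{13}$$

The denominator of $\hat g_1$ is at least $J'$. Therefore

$$J'|\hat g_1-g|\le\Big|\sum{}'dM_d\underline\mu_d(A_d-g\mu_d)\Big|+g\sum{}'dM_d\underline\mu_d|\hat\mu_d-\mu_d|.$$

In these sums $g^2\lesssim1/d$. The first has independent centered terms, so its second moment is $O(J')$. For the second term, Minkowski's inequality, (13), the Cauchy–Schwarz inequality and (12) bound the second moment by a constant times

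$$\Big(g\sum{}'d\sqrt{M_d}\Big)^2\le J'\sum{}'\frac{dg^2}{\underline\mu_d^2}\lesssim J'\sum{}'\Big(\frac d{\langle u\rangle^{2\alpha}}+\frac1{B_d}\Big)\lesssim J'.$$

The last step holds because $d$ runs over powers of two not exceeding $\langle u\rangle^{2\alpha}$. Thus $\mathbb E(\hat g_1-g)^2\lesssim1/J'$.

In $\sum''$ we have $1/d\lesssim g^2$. The weighted average in $\hat g_2$ therefore has mean $g^2$ and variance $O(g^2/J'')$. The inequality $|\sqrt{z_+}-g|\le|z-g^2|/g$ gives $\mathbb E(\hat g_2-g)^2\lesssim1/J''$.

The final projection does not increase the error, and it bounds the error by $\kappa_1\langle u\rangle^{-\alpha}$. □

### 7.4. Proof of Theorem 1

Let $\Delta(u)=1\wedge\big(\langle u\rangle^{2\alpha}/J(C_1u)\big)$. Evaluating (5) at $C_1\langle u\rangle$ shows that $\langle u\rangle^{-2a}\Delta(u)\lesssim\Gamma$. By (A2), $\int|f^*|^2\Delta\lesssim\Gamma$.

Since $\hat g(u)\ge\kappa_0\langle u\rangle^{-\alpha}$, Proposition 1 gives

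$$\mathbb E\Big|\frac{\hat f_Y^*(u)}{\hat g(u)}-f^*(u)\Big|^2\lesssim\frac{\langle u\rangle^{2\alpha}}n+|f^*(u)|^2\Delta(u). \tag{14}$$

Hence $\mathbb E\|\hat f_m-f\|^2\lesssim m^{-2a}+m^{2\alpha+1}/n+\Gamma$ for $m\ge1$. This proves (i).

For (ii), we use the frequencies $|u|\le(T_0\wedge T)/C_1$. On this range $\langle u\rangle^{2\alpha}/J(C_1u)$ is bounded, so it is comparable to $\Delta(u)$. Let $S_{\rm av}$ be the average of $S^{(1)}$ over the groups. In Model S it has mean $f^*(u)\mu_d$ and variance $O(1/M)$. By (13), (12) and $|f^*|\le1$,

$$\mathbb E\Big|\frac{S_{\rm av}}{\hat\mu_d}-f^*(u)\Big|^2\lesssim\frac1{M\underline\mu_d^2}+\frac{|f^*(u)|^2}{M\underline\mu_d^4}\lesssim\frac1{M\rho_k(C_1u)}+|f^*(u)|^2\Delta(u). \tag{15}$$

At each $u$, use whichever of the estimators in (14) and (15) has the smaller first term. By (9), that term is $O(T_0^{-2a-1})$. Fourier inversion over the chosen range gives a risk of order at most $T_0^{-2a}+T^{-2a}+\Gamma$. Finally, $T^{-2a}\lesssim\Gamma$ by Proposition 3. □

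### 7.5. A local bound for a random walk

The next proof is a truncation argument of Fuk–Nagaev type (see Nagaev [1979]).

**Lemma 3.** *Let $U_1,U_2,\dots$ be independent with density proportional to $\langle u\rangle^{-2\alpha}$. Let $L$ be an independent Poisson variable with mean at most $C'k$, and let $W=U_1+\dots+U_{L+2}$. Then for $t\ge0$ and $B=B_k$,*

$$\mathbb E\,e^{-(t+W)^2/(2B^2)}\le C\rho_k(ct),$$

*where $C$ and $c\in(0,1]$ depend only on $\alpha$ and $C'$.*

*Proof.* The bound is trivial for $t\le16B$. Otherwise set $y=t/16>B$ and $p=ky^{1-2\alpha}$. Then $p\le(B/y)^{2\alpha-1}\le B/y<1$.

The event $\{W>-t/2\}$ contributes at most $e^{-t^2/(8B^2)}$.

On the event that some step exceeds $y$ in modulus, use a union bound and integrate that step first. Its density is at most $Cy^{-2\alpha}$ there, so this event contributes at most $CkBy^{-2\alpha}$.

It remains to bound $P=\mathbb P(W\le-t/2,\ \max_{i\le L+2}|U_i|\le y)$. For $h>0$, let $m_h=\mathbb E[(\cosh hU_1-1)\mathbf 1_{|U_1|\le y}]$. Chernoff's bound gives

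$$P\le e^{-ht/2}\,\mathbb E(1+m_h)^{L+2}\le\exp(-ht/2+Ckm_h).$$

Splitting at $|hU_1|=1$ and using (11), we get

$$km_h\lesssim k\Psi(h)+ke^{hy}h^{2\alpha-1}\lesssim1+B^2h^2+pe^{2hy}.$$

Choose $h=(c_1t/B^2)\wedge(\log(1/p)/(2y))$ with $c_1$ small. Then

$$P\lesssim e^{-ht/4}\le e^{-c_1t^2/(4B^2)}+p^2.$$

Since $p^2\le kBy^{-2\alpha}$, the lemma follows. □

### 7.6. Proof of Proposition 2

Steps 3 and 4 bound a mixture density from below by Jensen's inequality and expand in tensor powers. Bandeira et al. [2020] use this pattern for multi-reference alignment with Gaussian noise. In this proof, constants depend only on $K$ and $\alpha$, and $B=B_k$.

*Step 1: side information.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put

$$w(\eta)=B\chi(\eta)e^{-B^2\eta^2},\qquad q(\eta)=z_0^{-1}w(\eta)e^{-\lambda\Psi(\eta)},\qquad \lambda=2C_2k.$$

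Here $z_0$ makes $q$ a density. The constant $C_2$ is defined in (19) below, independently of $q$. By (11), $z_0\asymp1$ and $q\gtrsim B$ on $[-1/B,1/B]$.

Draw $\eta$ from $q$, independently of everything else, and observe

$$(X+\eta,\ \varepsilon_1-\eta,\ \dots,\ \varepsilon_k-\eta).$$

The group is a function of this vector. Let $\dot h=h_1-h_0$, $\dot r=r_1-r_0$, $h_s=h_0+s\dot h$ and $r_s=r_0+s\dot r$. Under $(h_s,r_s)$ the vector has density

$$p_s(z,y)=\int q(\eta)\,h_s(z-\eta)\prod_{i=1}^kr_s(y_i+\eta)\,d\eta.$$

By data processing and the Cauchy–Schwarz inequality,

$$H^2\big(P^k_{h_0,r_0},P^k_{h_1,r_1}\big)\le\frac14\sup_{0\le s\le1}I_s,\qquad I_s=\int\frac{(\partial_sp_s)^2}{p_s}.$$

Fix $s$, and write $h=h_s$ and $r=r_s$. Both belong to $\mathcal D_K$.

*Step 2: a bound for mixtures of translates.* Let $\|\varphi\|_\circ^2=\int\varphi(x)^2(1+x^2)dx$. For $t\ge0$, let

$$\nu_t(u)=\langle u-t\rangle^{-2\alpha}+\langle u+t\rangle^{-2\alpha}.$$

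Suppose that $|\varphi^*|^2+|(\varphi^*)'|^2\le b^2\nu_t$. We claim that for every finite signed measure $\sigma$ on $[-2,2]$,

$$\Big\|\int\varphi(\cdot\pm\eta)\,\sigma(d\eta)\Big\|_\circ^2\lesssim b^2\int|\sigma^*|^2\nu_t. \tag{16}$$

By Plancherel's formula, the left side is at most $Cb^2\int(|\sigma^*|^2+|(\sigma^*)'|^2)\nu_t$. The function $i\eta$ agrees on $[-2,2]$ with a smooth compactly supported function. Hence $(\sigma^*)'=\sigma^*\star\zeta$ for a fixed Schwartz function $\zeta$. The Cauchy–Schwarz inequality and the bound $\nu_t(u+v)\lesssim\langle v\rangle^{2\alpha}\nu_t(u)$ now give (16), uniformly in $t$.

Apply (16) with $\varphi=r$, $t=0$, and $\sigma$ replaced by $\sigma-\sigma(\mathbb R)\delta_0$. We obtain

$$\Big\|\int\big(r(\cdot+\eta)-r\big)\sigma(d\eta)\Big\|_\circ^2\lesssim\iint\Lambda\,d\sigma\,d\sigma, \tag{17}$$

where

$$\Lambda(\eta,\eta')=\int(e^{iu\eta}-1)(e^{-iu\eta'}-1)\langle u\rangle^{-2\alpha}du=\Psi(\eta)+\Psi(\eta')-\Psi(\eta-\eta').$$

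In particular, $\|r(\cdot+\eta)-r\|_\circ^2\lesssim\Psi(\eta)\lesssim1/k$ for $|\eta|\le1/B$.

*Step 3: the denominator.* Let $\mathbb E_0$ denote the uniform average over $\eta\in[-1/B,1/B]$. Define

$$\tilde r(y)=\exp\mathbb E_0\log r(y+\eta),\qquad \bar r=\tilde r\Big/\!\int\tilde r.$$

The function $d_\eta=r(\cdot+\eta)/r-1$ takes values in a fixed compact subset of $(-1,\infty)$. It satisfies $\int rd_\eta=0$ and $\int rd_\eta^2\lesssim1/k$. Two applications of Jensen's inequality give

$$1\ge\int\tilde r\ge\exp\Big(\mathbb E_0\int r\log(1+d_\eta)\Big)\ge e^{-C/k}.$$

Moreover $|\tilde r-r|\lesssim\mathbb E_0|r(\cdot+\eta)-r|$. It follows that $\bar r(y)\asymp(1+y^2)^{-1}$ and $\|\bar r-r\|_\circ^2\lesssim1/k$.

Restrict the integral defining $p_s$ to $|\eta|\le1/B$ and apply Jensen's inequality once more. This gives

$$p_s(z,y)\gtrsim\frac1{1+z^2}\prod_{i=1}^k\tilde r(y_i)\gtrsim\frac1{1+z^2}\prod_{i=1}^k\bar r(y_i), \tag{18}$$

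with constants independent of $k$.

*Step 4: the numerator.* For kernels on $[-2,2]^2$, write $F_1\preceq F_2$ if $F_2-F_1$ is nonnegative definite. By the Schur product theorem, such inequalities between nonnegative definite kernels may be multiplied pointwise, and hence exponentiated.

Let $v_\eta=r(\cdot+\eta)-\bar r$ and $V(\eta,\eta')=\int v_\eta v_{\eta'}/\bar r$. By (17) and the bounds on $\bar r$, none of which involves $q$, there is a constant $C_2$ such that

$$V\preceq C_2(\Lambda+1/k). \tag{19}$$

Let $F_h$ and $F_{\dot h}$ be the Gram kernels of $h(\cdot-\eta)$ and $\dot h(\cdot-\eta)$ for the norm $\|\cdot\|_\circ$. Let $F_{\dot r}$ be that of $\dot r(\cdot+\eta)$ in $\mathbb L^2(1/\bar r)$. By (16),

$$F_h\preceq C\nu_0^*(\eta-\eta'),\qquad F_{\dot h}\preceq Cb_1^2\nu_t^*(\eta-\eta'),\qquad F_{\dot r}\preceq Cb_2^2\nu_t^*(\eta-\eta').$$

Since $\nu_0\star\nu_t\lesssim\nu_t$, we deduce

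$$F_{\dot h}+kF_hF_{\dot r}\preceq C(b_1^2+kb_2^2)\,\nu_t^*(\eta-\eta'). \tag{20}$$

Now differentiate $p_s$ and substitute $r(\cdot+\eta)=\bar r+v_\eta$. This expresses $\partial_sp_s$ as the sum, over subsets $E$ of $\{1,\dots,k\}$, of

$$\prod_{i\notin E}\bar r(y_i)\int q(\eta)\Big[\dot h(z-\eta)\prod_{i\in E}v_\eta(y_i)+h(z-\eta)\sum_{i\in E}\dot r(y_i+\eta)\prod_{i'\in E\setminus\{i\}}v_\eta(y_{i'})\Big]d\eta.$$

Because $\int v_\eta=\int\dot r=0$, these terms are orthogonal for the weight $(1+z^2)/\prod_i\bar r(y_i)$. By (18) and the triangle inequality within each term,

$$I_s\lesssim\sum_{j=0}^k\binom kj\iint q(\eta)q(\eta')\big[F_{\dot h}V^j+j^2F_hF_{\dot r}V^{j-1}\big]\,d\eta\,d\eta',$$

where the second summand is absent for $j=0$. All the kernels here are nonnegative definite. We have $\binom kj\le(2k)^j/j!$ and, for $j\ge1$, $j^2\binom kj\le k(2k)^{j-1}/(j-1)!$. Therefore

$$I_s\lesssim\iint q(\eta)q(\eta')\,(F_{\dot h}+kF_hF_{\dot r})\,e^{2kV}\,d\eta\,d\eta'.$$

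*Step 5: the random walk.* By (19), $e^{2kV}\preceq e^{2C_2}e^{\lambda\Lambda}$. The factors $e^{\lambda\Psi(\eta)}$ and $e^{\lambda\Psi(\eta')}$ in $e^{\lambda\Lambda}$ cancel those placed in $q$. With (20), we obtain

$$I_s\lesssim(b_1^2+kb_2^2)\iint w(\eta)w(\eta')\,\nu_t^*(\eta-\eta')\,e^{-\lambda\Psi(\eta-\eta')}\,d\eta\,d\eta'.$$

Let $c_\alpha=\int\langle u\rangle^{-2\alpha}du$, and use the notation of Lemma 3 with $\mathbb EL=\lambda c_\alpha$. The function $e^{-\lambda\Psi}$ is the characteristic function of $U_1+\dots+U_L$, and $\nu_t^*(x)=2c_\alpha\cos(tx)\,\mathbb Ee^{ixU_1}$. The double integral thus equals

$$2c_\alpha\,\mathbb E\,|w^*(t+U_1+\dots+U_{L+1})|^2.$$

Finally, $w^*$ is a fixed multiple of the convolution of $e^{-u^2/(4B^2)}$ with the Schwartz function $\chi^*$. By the Cauchy–Schwarz inequality, $|w^*(x)|^2\lesssim\mathbb Ee^{-(x+U_1)^2/(2B^2)}$. Lemma 3 now gives $I_s\lesssim(b_1^2+kb_2^2)\rho_k(ct)$. □

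### 7.7. Proof of Theorem 2

We use Assouad's lemma in the following form (Tsybakov [2009], Theorem 2.12, combined with Plancherel's formula). Consider admissible parameters indexed by $\theta\in\{0,1\}^t$, and $t$ disjoint sets of frequencies. Suppose that on the $j$th set, $f_\theta^*$ depends only on $\theta_j$, and that its two versions have squared $\mathbb L^2$ distance at least $\xi$. If changing any one coordinate of $\theta$ changes the law of the data by at most $1$ in $H^2$, then the minimax risk is at least $ct\xi$.

*Base densities.* Let $f_\circ^*(u)=e^{-\sigma|u|}$, with $\sigma$ so large that $\int|f_\circ^*|^2\langle u\rangle^{2a}du\le l/4$. Let

$$g_\circ(u)=(1-\beta)\langle u\rangle^{-\alpha}+\beta e^{-|u|},$$

with $\beta>0$ so small that $\langle u\rangle^\alpha g_\circ(u)$ stays in a compact subset of $(\kappa_0,\kappa_1)$. Both are characteristic functions of symmetric densities comparable to $(1+x^2)^{-1}$.

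Fix a smooth nonzero $\phi$ with $0\le\phi\le1$ and support in $(-1/2,1/2)$. For an integer $t\ge1$, put $\phi_j(u)=\phi(|u|-t-j)$ for $j=1,\dots,t$.

*The term $\Gamma$.* As in Neumann [1997], we perturb the two densities so that their convolution does not change. For $0<\delta\le\epsilon\le1$, set

$$g_\theta=g_\circ\Big(1+\delta\sum_j\theta_j\phi_j\Big),\qquad f_\theta^*=\frac{f_\circ^*+\epsilon t^{-a-1/2}\sum_j\phi_j}{1+\delta\sum_j\theta_j\phi_j}.$$

The differences $g_\theta-g_\circ$ and $f_\theta^*-f_\circ^*$ are real, even, smooth and supported in $t\le|u|\le3t$. Together with their first two derivatives, they are bounded by $C\epsilon t^{-\alpha}$ and $C\epsilon t^{-a-1/2}$ respectively. Their inverse Fourier transforms are therefore bounded by

$$\frac{C\epsilon t^{1-\alpha}}{1+x^2}\qquad\text{and}\qquad\frac{C\epsilon t^{1/2-a}}{1+x^2},$$

and have integral zero. Also $\int|f_\theta^*-f_\circ^*|^2\langle u\rangle^{2a}du\le C\epsilon^2$.

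Recall that $\alpha>1$ and $a>1/2$. For a small fixed $\epsilon$ and all $t\ge1$, we thus obtain densities satisfying (A1) and (A2). The noise densities and $f_\circ$ belong to $\mathcal D_K$ for a fixed $K$. So do the $f_\theta$ if $a\ge\alpha-1/2$.

The product $f_\theta^*g_\theta$ does not depend on $\theta$. Hence neither the singletons nor their density carry information on $\theta$.

In Model U, give the groups the latent density $f_\circ$. When one coordinate of $\theta$ changes, Proposition 2 applies at a frequency at least $t$, with $b_1=0$ and $b_2\lesssim\delta t^{-\alpha}$. In Model S, with $a\ge\alpha-1/2$, it applies with the same $b_2$ and with $b_1\lesssim\delta t^{-a-1/2}\le\delta t^{-\alpha}$. In both cases, subadditivity of $H^2$ over independent groups gives

$$H^2\lesssim\delta^2t^{-2\alpha}J(ct).$$

The separation on the support of $\phi_j$ is $\xi\gtrsim\delta^2t^{-2a-1}$.

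Given $u\ge1$, take $t=\lceil u/c\rceil$ and $\delta^2=c_2\big(1\wedge u^{2\alpha}/J(u)\big)$, with $c_2$ small. Then $\delta\le\epsilon$ and $H^2\le1$. The risk is therefore at least a constant times $u^{-2a}\big(1\wedge u^{2\alpha}/J(u)\big)$. Taking the supremum over $u$ gives $\Gamma$.

*The other term.* Keep the noise fixed at $g_\circ$, and take

$$f_\theta^*=f_\circ^*+\delta t^{-a-1/2}\sum_j\theta_j\phi_j,$$

with $\delta$ a small constant. These densities are admissible by the same bounds, and $\xi\gtrsim\delta^2t^{-2a-1}$.

The density of a singleton is at least $c/(1+y^2)$. When one coordinate of $\theta$ changes, the squared Hellinger distance for a singleton is thus at most a constant times the squared $\|\cdot\|_\circ$ distance between its two densities. By Plancherel's formula, this is $O(\delta^2t^{-2a-2\alpha-1})$.

In Model U, we keep the latent density $f_\circ$ in the groups and take $t=\lceil n^{1/(2a+2\alpha+1)}\rceil$. In Model S, with $a\ge\alpha-1/2$ and a common size $k$, Proposition 2 with $b_2=0$ gives

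$$H^2\lesssim\delta^2t^{-2a-1}\big(nt^{-2\alpha}+M\rho_k(ct)\big),$$

and we take $t=\lceil T_0/c\rceil$. In both cases $H^2\le C\delta^2\le1$, so the risk is at least a constant times $t^{-2a}$. The larger of two lower bounds is at least half their sum, which completes the proof. □

### 7.8. Proof of Proposition 3

Evaluating (5) at $u=1$ and at $u=T\vee1$ gives $\Gamma\gtrsim(Mk)^{-1}+T^{-2a}$.

For the converse, the frequencies $u\ge T$ contribute at most $T^{-2a}$. For $1\le u\le T$, we bound $u^{2\alpha-2a}/(Mk\rho_k(u))$ in three cases.

- If $u\le B$, then $\rho_k(u)\ge e^{-1}$. The quantity is $O((Mk)^{-1})$ for $a\ge\alpha$. For $a<\alpha$ it is $O(T^{-2a})$, since $T^{2\alpha}\le2Mk$.
- If $u>B$ and $a\le2\alpha$, then (4) gives $u^{2\alpha}\rho_k(u)\gtrsim T^{2\alpha}\rho_k(T)=T^{4\alpha}/(Mk)$. The quantity is at most $Cu^{4\alpha-2a}T^{-4\alpha}\le CT^{-2a}$.
- If $u>B$ and $a>2\alpha$, then $u^{2\alpha}\rho_k(u)\gtrsim1$. The quantity is $O((Mk)^{-1})$.

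To prove (10), let $\tau'$ and $\tau''$ solve the equation for $\tau_s(x)$ with only the first and only the second term of $\rho_k$, respectively. Both terms decrease, so

$$\tau'\vee\tau''\le\tau_s(x)\le2^{1/s}(\tau'\vee\tau'').$$

The ratio $z=\tau'/B$ solves $z^se^{z^2}=x/B^s$. If $x\le B^s$, this gives $\tau'\asymp x^{1/s}$, while $\tau_s(x)\le(2x)^{1/s}$ by (6). If $x\ge B^s$, it gives $\tau'\asymp B\sqrt{\log(ex/B^s)}\ge B$. Moreover $\tau''\le(xkB)^{1/(s+2\alpha)}$, and the two sides are comparable whenever the right side is at least $B$. This proves (10).

Finally, let $\alpha>3/2$ and $D=M/k^{\alpha-1}\ge1$. By (10),

$$T^2/k\asymp\log(eD)\vee\big(Dk^{3/2-\alpha}\big)^{1/(2\alpha)}.$$

Up to constants, the first term dominates for $D\le k^{\alpha-3/2}\log^{2\alpha}(ek)$, and the second beyond that value. Together with the first case of (10), this is (3). □
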